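\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\PF}{\mathrm{PF}}
\newcommand{\al}{\boldsymbol{\alpha}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Cost-sharing in Parking Games via a Single Recurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The parking game of a parking function assigns to each set of cars the total displacement they incur when they have the street to themselves.
Elder, Harris, Kretschmann, and Mart\'inez Mori proved that the Shapley value of this game can be computed in polynomial time.
We give a short, self-contained proof of their theorem, using a simpler algorithm.
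The cost-share of a car is the integral over $[0,1]$ of a polynomial with integer coefficients, and this polynomial is produced by a single two-term recurrence.
For a parking function of length $n$, the exact computation takes $O(n^4)$ bit operations per car.
\end{abstract}

\section{Introduction}
\label{sec: introduction}

Suppose $n$ cars enter, one after another, a one-way street whose spots are labeled $1, 2, 3, \ldots$.
Car $i$ prefers spot $a_i$ and takes the first free spot $p \geq a_i$; the difference $p - a_i$ is its \emph{displacement}.
The tuple $\al = (a_1, \ldots, a_n)$ is called a \emph{parking function} if the cars end up in the first $n$ spots.
These objects go back to \citet{pyke1959} and \citet{konheim1966}; see \citet{yan2015} for a survey.

\citet{elder2024} proposed dividing the total displacement among the cars according to the Shapley value, so that each car pays its average displacement over all $n!$ arrival orders.
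For a small example, take $\al = (1,1,2)$, and let the cars arrive at independent uniform times in $[0,1]$.
Car $1$ is pushed forward one spot if car $2$ is already there, and one more spot if car $3$ is there as well.
If it arrives at time $x$, its expected displacement is therefore $x + x^2$, and so it pays
\begin{equation*}
    \int_0^1 (x + x^2) \, dx = \frac{5}{6}.
\end{equation*}
How quickly can we find the corresponding polynomial for an arbitrary parking function?

\subsection{Summary of Results}

We show that the polynomial is given by a two-term recurrence (Lemma~\ref{lemma: recurrence}).
Tabulating this recurrence computes the Shapley value of every parking game in polynomial time (Theorem~\ref{theorem: main}).
The existence of such an algorithm is the main result of \citet[Theorem~3.10]{elder2024}.

The original proof has two stages.
The first conditions on the block of occupied spots that a car runs into, cuts the street into three segments, and counts the sets of cars that can park in each.
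This leads to a fourfold sum with binomial and factorial weights \citep[Lemma~3.7]{elder2024}.
The second evaluates the counts by a recursion with five cases and four arguments, one of which is a tuple that changes along the way \citep[Lemma~3.9]{elder2024}.

We keep one idea from that recursion: decide whether the car with the smallest preference is present and, if it is, move the start of the street past it.
Our observation is that this step can be applied directly to the expected displacement, stopping once no remaining car can get in the way.
The blocks, the segments, and the auxiliary counts are then unnecessary.
Random arrival times, a classical device from the work of \citet{owen1972}, remove the weights as well.
The only other ingredient is the standard fact that the set of occupied spots does not depend on the arrival order, which we also prove (Lemma~\ref{lemma: order}).

\subsection{Organization}

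Section~\ref{sec: background} fixes definitions and reviews related algorithms.
Section~\ref{sec: parking games} contains the whole proof, together with a worked example.
Section~\ref{sec: conclusion} records two extensions and a question.

\section{Background}
\label{sec: background}

\subsection*{Notation}

We write $\mathbb{N} = \{1, 2, \ldots\}$ and $[n] = \{1, \ldots, n\}$.
Expectation is denoted by $\mathbb{E}$.

\subsection{Parking Functions}

Our street has a spot for every positive integer, so the cars can park under any tuple of preferences $\al \in \mathbb{N}^n$.
If they all park in $[m]$, then $\al$ is an \emph{$(n,m)$-parking function}.
The case $m = n$ gives the set $\PF_n \subseteq [n]^n$ of parking functions of length $n$.
We sometimes \emph{close} finitely many spots in advance, meaning that the cars treat them as occupied.

\subsection{Shapley Value}

A \emph{cost-sharing game} with players $[n]$ is a function $c: 2^{[n]} \to \mathbb{R}$ with $c(\emptyset) = 0$.
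Its \emph{Shapley value} \citep{shapley1953} charges player $i$ the amount
\begin{equation}
\label{eq: shapley}
    \phi_i(c) = \mathbb{E}\bigl[c(S \cup \{i\}) - c(S)\bigr],
\end{equation}
where $S$ is the set of players that precede $i$ in a uniformly random ordering of $[n]$.

Computing this quantity is $\#P$-hard already for weighted majority games \citep{deng1994}, but there are general methods for games with more structure.
For Boolean functions, \citet{karmakar2024} reduce it to computing expected values.
Closer to our setting, \citet[Theorem~5]{bhagat2014} treat games in which $c(S)$ is computed by one pass over $S$ with few possible states.
They count coalitions by size and by the pair of states reached with and without player $i$.
Their theorem can be applied to parking games, by sorting the cars and storing the last occupied spot and the running total; this gives a table with six indices, followed by a weighted sum.
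The proof below uses a table of polynomials with two indices, and relies on none of these results.

\section{Parking Games}
\label{sec: parking games}

\subsection{Displacement and Arrival Order}

The following lemma is well known from the analysis of linear probing, going back to \citet{peterson1957}; compare \citet[Theorem~3.2]{elder2024}.
We give the usual exchange argument.

\begin{lemma}
\label{lemma: order}
Fix a finite set of closed spots and a finite set of cars.
The set of spots taken by these cars is the same for every arrival order.
\end{lemma}
\begin{proof}
It is enough to exchange two consecutive cars.
Just before the pair arrives, let $p$ and $q$ be the first free spots at or past their respective preferences.
If $p \neq q$, the pair takes $p$ and $q$ in either order.
If $p = q$, the pair takes $p$ and the next free spot after $p$ in either order.
Later cars thus find the same street.
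\end{proof}

The total displacement of a set of cars is the sum of their spots minus the sum of their preferences, so it does not depend on the order either.

\begin{definition}[Parking Game]
\label{definition: game}
For $\al \in \mathbb{N}^n$ and $S \subseteq [n]$, let $c_{\al}(S)$ be the total displacement when only the cars in $S$ park.
We call $c_{\al}$ the \emph{parking game} of $\al$.
\end{definition}

For $\al \in \PF_n$, this is the game of \citet[Definition~3.3]{elder2024}, whose street has only $n$ spots.
Indeed, by Lemma~\ref{lemma: order} the $n$ cars still fill $[n]$ when the cars of $S$ go first, so no car of $S$ passes spot $n$.

\subsection{Expected Marginal Displacement}

Fix $\al \in \mathbb{N}^n$ and a car $i$, and write $a = a_i$.
Call the other cars \emph{rivals}, and number them $1, \ldots, n-1$ so that their preferences satisfy $b_1 \leq \cdots \leq b_{n-1}$.
Set $b_n = \infty$.

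For $j \in [n]$, $s \in \mathbb{N}$, and $x \in [0,1]$, consider the following experiment.
All spots before $s$ are closed.
Each of the rivals $j, \ldots, n-1$ is present with probability $x$, independently of the others.
The rivals that are present park, and then car $i$ parks.
Let $F_j(s)$ be the expected displacement of car $i$, regarded as a function of $x$.

\begin{lemma}
\label{lemma: recurrence}
For all $j \in [n]$ and $s \in \mathbb{N}$,
\begin{equation}
\label{eq: recurrence}
    F_j(s) =
    \begin{cases}
        \max\{a, s\} - a, & \text{if $b_j > \max\{a, s\}$}, \\[2pt]
        (1 - x) \, F_{j+1}(s) + x \, F_{j+1}\bigl(\max\{b_j, s\} + 1\bigr), & \text{otherwise}.
    \end{cases}
\end{equation}
\end{lemma}
\begin{proof}
A car with preference $b$ effectively begins its search at spot $\max\{b, s\}$.
If $b_j > \max\{a, s\}$, which includes the case $j = n$, then no rival in the experiment can take spot $\max\{a, s\}$, so car $i$ parks there.

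Now suppose $b_j \leq \max\{a, s\}$.
With probability $1 - x$, rival $j$ is absent, and we are left with the experiment for $F_{j+1}(s)$.
With probability $x$, it is present.
By Lemma~\ref{lemma: order} we may let it park first, and it takes spot $p = \max\{b_j, s\}$.
Every remaining car begins its search at $p$ or later: the rivals because they are sorted, and car $i$ because $p \leq \max\{a, s\}$.
For these cars, filling spot $p$ has the same effect as closing all spots before $p + 1$.
We are thus left with the experiment for $F_{j+1}(p + 1)$.
\end{proof}

\begin{example}
\label{example: seven}
Take $\al = (1,4,3,3,1,2,7)$ and $i = 2$, so that $a = 4$ and $(b_1, \ldots, b_6) = (1,1,2,3,3,7)$.
The first case of \eqref{eq: recurrence} gives $F_6(s) = \max\{4, s\} - 4$ for $s \leq 6$.
The second case gives every other entry needed for $F_1(1)$:
\begin{equation*}
\begin{array}{c|ccccc}
        & s = 1 & s = 2 & s = 3 & s = 4 & s = 5 \\ \hline
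    F_5 & 0 & 0 & 0 & x & 1 + x \\
    F_4 & x^2 & x^2 & x^2 & 2x & \\
    F_3 & x^2 & x^2 & 3x^2 - x^3 & & \\
    F_2 & x^2 & x^2 + 2x^3 - x^4 & & & \\
    F_1 & x^2 + 2x^4 - x^5 & & & &
\end{array}
\end{equation*}
The integral of $F_1(1)$ over $[0,1]$ is $\frac{1}{3} + \frac{2}{5} - \frac{1}{6} = \frac{17}{30}$.
This agrees with the cost-share listed for this car by \citet[Example~3.6]{elder2024}.
\end{example}

The same computation works in general.

\begin{theorem}
\label{theorem: main}
The Shapley value of the parking game of any $\al \in \PF_n$ can be computed exactly in polynomial time.
Specifically, for each car $i$ we have
\begin{equation}
\label{eq: integral}
    \phi_i(c_{\al}) = \int_0^1 F_1(1) \, dx,
\end{equation}
and this number can be obtained from \eqref{eq: recurrence} in $O(n^4)$ bit operations.
\end{theorem}
\begin{proof}
For $i \notin S$, letting car $i$ go last shows that $c_{\al}(S \cup \{i\}) - c_{\al}(S)$ is its displacement when it parks after the cars of $S$.
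Generate the random ordering in \eqref{eq: shapley} by giving the cars independent uniform arrival times in $[0,1]$.
Given that car $i$ arrives at time $x$, each rival precedes it independently with probability $x$, so its expected displacement is $F_1(1)$.
Averaging over $x$ proves \eqref{eq: integral}.

Compute $F_j(s)$ for $j = n, n-1, \ldots, 1$ and $1 \leq s \leq n + j$.
All preferences are at most $n$, so \eqref{eq: recurrence} only calls entries that have already been computed.
By downward induction on $j$, each $F_j(s)$ is a polynomial of degree at most $n - j$ whose coefficients are integers of absolute value at most $2n \cdot 3^{n-j}$.
Hence each of the $O(n^2)$ entries costs $O(n)$ additions and subtractions of $O(n)$-bit integers, for a total of $O(n^4)$ bit operations.
Finally, if $F_1(1) = \sum_{k=0}^{n-1} f_k x^k$, then its integral is $\sum_{k=0}^{n-1} f_k/(k+1)$.
Over the common denominator $n!$, this takes $O(n)$ arithmetic operations on $O(n \log n)$-bit integers, which is within the stated bound.
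\end{proof}

\section{Conclusion}
\label{sec: conclusion}

The assumption $\al \in \PF_n$ served only to bound the size of the table and of its entries.
For an arbitrary $\al \in [m]^n$, every entry $F_j(s)$ reached from $F_1(1)$ through \eqref{eq: recurrence} has $s = 1$ or $s = b_\ell + r$ for some rival $\ell$ and some $1 \leq r < j$, by induction on $j$.
There are $O(n^3)$ such entries, and their coefficients are at most $(m + n) 3^n$ in absolute value.
The Shapley value can therefore be computed in time polynomial in $n$ and $\log m$.
In particular, this covers the extension to $(n,m)$-parking functions noted by \citet[Section~4]{elder2024}.

The recurrence also gives more than the mean.
For an integer $t \geq 0$, replace the value in the first case of \eqref{eq: recurrence} by $1$ if $\max\{a, s\} - a = t$, and by $0$ otherwise.
By the same proof, the integral in \eqref{eq: integral} becomes the probability that car $i$ is displaced by exactly $t$ spots under a uniformly random arrival order.

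We have treated each car separately and have not tried to optimize the running time.
We leave open whether all $n$ cost-shares of a parking game can be computed with $O(n^2)$ arithmetic operations in total.

\begin{thebibliography}{10}

\bibitem[Bhagat et~al.(2014)Bhagat, Kim, Muthukrishnan, and Weinsberg]{bhagat2014}
S.~Bhagat, A.~Kim, S.~Muthukrishnan, and U.~Weinsberg.
\newblock The {S}hapley value in knapsack budgeted games.
\newblock \emph{arXiv:1409.5200}, 2014.

\bibitem[Deng and Papadimitriou(1994)]{deng1994}
X.~Deng and C.~H. Papadimitriou.
\newblock On the complexity of cooperative solution concepts.
\newblock \emph{Math. Oper. Res.}, 19(2):257--266, 1994.

\bibitem[Elder et~al.(2024)Elder, Harris, Kretschmann, and Mart\'inez~Mori]{elder2024}
J.~Elder, P.~E. Harris, J.~Kretschmann, and J.~C. Mart\'inez~Mori.
\newblock Cost-sharing in parking games.
\newblock \emph{Discrete Math. Theor. Comput. Sci.}, 26(3):Paper No.~5, 2024.
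\newblock arXiv:2309.12265.

\bibitem[Karmakar et~al.(2024)Karmakar, Monet, Senellart, and Bressan]{karmakar2024}
P.~Karmakar, M.~Monet, P.~Senellart, and S.~Bressan.
\newblock Expected {S}hapley-like scores of {B}oolean functions: Complexity and applications to probabilistic databases.
\newblock \emph{arXiv:2401.06493}, 2024.

\bibitem[Konheim and Weiss(1966)]{konheim1966}
A.~G. Konheim and B.~Weiss.
\newblock An occupancy discipline and applications.
\newblock \emph{SIAM J. Appl. Math.}, 14(6):1266--1274, 1966.

\bibitem[Owen(1972)]{owen1972}
G.~Owen.
\newblock Multilinear extensions of games.
\newblock \emph{Management Sci.}, 18(5, Part 2):64--79, 1972.

\bibitem[Peterson(1957)]{peterson1957}
W.~W. Peterson.
\newblock Addressing for random-access storage.
\newblock \emph{IBM J. Res. Develop.}, 1(2):130--146, 1957.

\bibitem[Pyke(1959)]{pyke1959}
R.~Pyke.
\newblock The supremum and infimum of the {P}oisson process.
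\newblock \emph{Ann. Math. Statist.}, 30:568--576, 1959.

\bibitem[Shapley(1953)]{shapley1953}
L.~S. Shapley.
\newblock A value for $n$-person games.
\newblock In H.~W. Kuhn and A.~W. Tucker, editors, \emph{Contributions to the Theory of Games, Volume II}, pages 307--317. Princeton University Press, 1953.

\bibitem[Yan(2015)]{yan2015}
C.~H. Yan.
\newblock Parking functions.
\newblock In M.~B\'ona, editor, \emph{Handbook of Enumerative Combinatorics}, pages 835--894. CRC Press, 2015.

\end{thebibliography}

\end{document}
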